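# An efficiency bound for non-asymptotic importance sampling confidence limits on quantiles of finite-precision codes

Claude

*Autonomous unpublished manuscript*

**Résumé.** On cherche une borne de confiance supérieure, valide pour tout code déterministe, sur un quantile de sa sortie sous une loi d'entrée $\mu$. On dispose de $N$ évaluations iid sous une loi diffuse $\mu_0$ qui domine $\mu$, et les deux lois sont connues. Pour toute loi a priori sur les codes dont la sortie tient sur $b$ bits, nous montrons qu'aucune borne valide n'est sensiblement plus précise que la borne gaussienne associée au meilleur métamodèle appris sur $O(bN^{3/2})$ évaluations. Aucune condition de moment n'est requise, mais la précision considérée doit être grande devant la masse maximale sous $\mu$ d'un ensemble de $\mu_0$-mesure $1/N$. La constante gaussienne et l'ordre $bN^{3/2}$ sont optimaux.

**Mots-clés.** Échantillonnage préférentiel, quantile, métamodèle, borne de confiance non-asymptotique, borne d'efficacité.

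**Abstract.** We study upper confidence limits, valid for every deterministic code, on a quantile of its output under an input distribution $\mu$. The data are $N$ iid runs under an atomless distribution $\mu_0$ that dominates $\mu$, and both distributions are known. For every prior on codes with $b$-bit outputs, we prove that no valid limit is appreciably tighter than the Gaussian limit attached to the best metamodel learned from $O(bN^{3/2})$ runs. No moment condition is needed, but the accuracy considered must be large compared with the greatest $\mu$-mass of a set of $\mu_0$-measure $1/N$. The Gaussian constant and the order $bN^{3/2}$ are optimal.

**Keywords.** Importance sampling, quantile, metamodel, non-asymptotic confidence limit, efficiency bound.

## 1 Introduction

Safety studies often require a guaranteed upper limit on a quantile $q_\alpha$ of $Y=G(X)$, where $G$ is a costly computer code and $X\sim\mu$. In robustness analysis the code has been run under a nominal input distribution $\mu_0$, and these runs are reweighted by the likelihood ratio $L=d\mu/d\mu_0$ [8]. Under regularity assumptions, the resulting importance sampling (IS) estimator satisfies a central limit theorem (CLT). On the probability scale its variance is

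$$\frac1N\,\mathbb E_{\mu_0}\big[L^2(\mathbf 1_{Y\le q_\alpha}-\alpha)^2\big].\tag{1}$$

Ketema et al. [13] build non-asymptotic confidence intervals for IS quantiles from an inequality of Chatterjee and Diaconis [6], and point out that these may be very conservative. This raises the question studied here: how tight can a confidence limit be if it has to be valid for every code?

Finite-sample validity is known to be compatible with the width given by a CLT [17], and valid bands for reweighted distribution functions are available [19]. Moreover, (1) is not a lower bound. When the input distribution is known, a metamodel can serve as a control variate [1, 5], and the expectation in (1) is replaced by its weighted prediction error.

The classical converse is the Godambe–Joshi bound [9]. It shows that unbiased estimators can do no better, provided that the values $G(x)$ are independent under the prior. Independence is unnatural for a code, since it forbids learning anything about one input from another. Lower bounds for distribution-free regression [14] and for off-policy quantile certification [4] also treat responses that are independent given the inputs.

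With dependence, a quantile can be certified without being able to predict the code. Suppose that the input space is cut into $K$ pairs of cells of equal mass, and that we believe exactly one cell of each pair is a failure cell. About $N^2/K$ pairs have both cells visited. Checking these pairs certifies the failure probability to within about $K/N^2$. This beats the CLT whenever $K\ll N^{3/2}$, although for $K\gg N$ almost no cell can be predicted.

We prove that this example is extremal, up to the number $b$ of bits in an output. Whatever structure the prior contains, $N$ runs certify essentially no more than they would with a metamodel trained on $O(bN^{3/2})$ runs. To our knowledge, no such bound was known for arbitrary priors, even when $\mu=\mu_0$ and the output is binary.

Section 2 gives the setting and a valid limit based on a metamodel, obtained by standard arguments. Section 3 states the main result, and Section 4 proves it. Section 5 shows that the order $bN^{3/2}$ is optimal. Section 6 lists the limitations.

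## 2 Importance sampling with a metamodel

Let $\mu\ll\mu_0$ be known distributions on $\mathbb R^d$, with $\mu_0$ atomless. A *code* is a measurable function $G:\mathbb R^d\to\mathbb R$, and a *run* is a pair $(X,G(X))$ with $X\sim\mu_0$. Runs are independent given $G$. Unless stated otherwise, integrals are taken with respect to $\mu_0$. We write

$$F(t):=\mu(G\le t),\qquad q_\alpha:=\inf\{t: F(t)\ge\alpha\}.$$

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function and $z_\delta:=\Phi^{-1}(1-\delta)$.

A possibly randomized function $q^+$ of $N$ runs is an *honest limit* if $\mathbb P(q^+<q_\alpha)\le\delta$ for every code. Its quality is measured by the *overshoot* $F(q^+)-\alpha$.

The tail of $L$ enters only through

$$\varepsilon_N:=\max_{\mu_0(S)\le 1/N}\mu(S)=\min_{c\ge0}\Big\{\frac cN+\int(L-c)_+\Big\}.$$

By Cauchy–Schwarz, $\varepsilon_N=o(N^{-1/2})$ when $L$ is square-integrable. Let $c$ be a minimizer, so that $c\le N\varepsilon_N$. As in [12], we truncate the weights and set $L_c:=\min(L,c)$.

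A *metamodel* is a measurable function $g:\mathbb R^d\to[0,1]$, meant to predict the event $\{G\le q_\alpha\}$. Its error is

$$R(g):=R_{q_\alpha}(g),\qquad\text{where}\quad R_t(g):=\int L_c^2\,(\mathbf 1_{G\le t}-g)^2.$$

Apart from the truncation, the expectation in (1) is the error of the constant metamodel $g=\alpha$. Since $|(1-g)^2-g^2|\le1$, we have

$$|R_t(g)-R_{t'}(g)|\le c\,|F(t)-F(t')|.\tag{2}$$

Given runs $(X_i,Y_i)$, $i\le N$, put $W_i(t):=L_c(X_i)(\mathbf 1_{Y_i\le t}-g(X_i))$ and

$$\widehat F(t):=\int g\,d\mu+\frac1N\sum_iW_i(t),\qquad \widehat R_t:=\frac1N\sum_iW_i(t)^2.\tag{3}$$

The bias of $\widehat F(t)$ is at most $\varepsilon_N$ in absolute value, and $\widehat R_t$ is unbiased for $R_t(g)$.

We use the mean CLT [10]. If $W$ is a sum of independent centered variables $V_i$ and has variance $s^2>0$, its Wasserstein distance to $\mathcal N(0,s^2)$ is at most $\sum_i\mathbb E|V_i|^3/s^2$. Hence, if $|V_i|\le B$, there is a coupling with a standard normal variable $\xi$ such that

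$$\mathbb E|W-s\xi|\le B.\tag{4}$$

**Theorem 1.** *For every $\gamma\in(0,1/2)$ there is $C=C(\delta,\gamma)$ with the following property. Each metamodel $g$, chosen independently of the $N$ runs, yields an honest limit $q^+$ such that*

$$\mathbb P(q^+\le q_{\alpha+\ell})\ \ge\ \Phi(\ell/\sigma-z_\delta)-\gamma$$

*whenever $\sigma\ge C\varepsilon_N$, $R(g)\le N\sigma^2$ and $(z_\delta+\gamma)\sigma\le\ell<1-\alpha$.*

*Proof.* Choose $\gamma_0<\min(\gamma/4,\delta/2)$ such that $z:=z_{\delta-2\gamma_0}\le z_\delta+\gamma/2$. With $k:=1+2/\gamma_0+z/\sqrt{\gamma_0}$, define

$$\lambda(t):=\widehat F(t)-z\sqrt{\widehat R_t/N}-k\varepsilon_N,\qquad q^+:=\inf\{t:\lambda(t')>\alpha\text{ for all }t'\ge t\}.$$

Fix $t$ and let $\sigma_t^2:=R_t(g)/N$. We have $\operatorname{Var}\widehat R_t\le c^2R_t(g)/N$. By Chebyshev's inequality and (4), with probability at least $1-2\gamma_0$,

$$\Big|\sqrt{\widehat R_t/N}-\sigma_t\Big|\le\frac{\varepsilon_N}{\sqrt{\gamma_0}},\qquad |\widehat F(t)-F(t)-s\xi|\le\Big(1+\frac2{\gamma_0}\Big)\varepsilon_N,\tag{5}$$

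where $0\le s\le\sigma_t$. The same holds for left limits at $t$. If $q^+<q_\alpha$, then $\lambda(q_\alpha-)>\alpha\ge F(q_\alpha-)$. Under (5) this forces $\xi>z$, so $q^+$ is honest.

For $t'\ge t$, put $v:=\widehat F(t')-\widehat F(t)\ge0$. Then $\widehat R_{t'}\le\widehat R_t+cv$, and therefore

$$\lambda(t')-\lambda(t)\ge v-z\sqrt{cv/N}\ge-z^2\varepsilon_N/4.$$

Take $t=q_{\alpha+\ell}$ and $\ell':=F(t)-\alpha\ge\ell$. By (2), $\sigma_t\le\sigma+\ell'/C$. Let $\tau:=\min(\ell/\sigma-z_\delta-\gamma,\ z_{\gamma/4})\ge0$. If (5) holds and $\xi\ge-\tau$, then

$$\inf_{t'\ge t}\lambda(t')-\alpha\ \ge\ \ell'-(z+\tau)(\sigma+\ell'/C)-(2k+z^2/4)\,\sigma/C.$$

This is positive for large $C$, because $\ell'\ge(z+\tau+\gamma/2)\sigma$ and $\tau$ is bounded. Thus $\mathbb P(q^+\le t)\ge\Phi(\tau)-2\gamma_0\ge\Phi(\ell/\sigma-z_\delta)-\gamma$. ∎

The scale $\varepsilon_N$ cannot be improved for two-sided intervals, by an argument in the style of [2]. Let $G$ be bounded, and let $\kappa\in(0,1)$ satisfy $\kappa\varepsilon_N<\min(\alpha,1-\alpha)$. There is a set $S$ with $\mu_0(S)\le\kappa/N$ and $\mu(S)=\kappa\varepsilon_N$. Replace $G$ on $S$ by a very small value, and then by a very large one. The two resulting quantiles $q'\le q''$ satisfy $\mu(q'\le G\le q'')\ge\kappa\varepsilon_N$. The runs meet $S$ with probability at most $\kappa$. So, under $G$, an interval of level $1-\delta$ for all codes contains $[q',q'']$ with probability at least $1-2\delta-2\kappa$.

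## 3 An efficiency bound for all honest limits

Let $b\ge1$ be an integer and let $\mathcal Y\subset\mathbb R$ have at most $2^b$ elements, for instance the numbers of a floating-point format. A *prior on $b$-bit codes* is the distribution of a random, jointly measurable, $\mathcal Y$-valued code. A *learning rule* maps runs to a metamodel $\widehat g$. Probabilities now include the draw of the code.

**Theorem 2.** *For every $\gamma\in(0,1/2)$ there is $C=C(\delta,\gamma)$ with the following property. Consider any prior on $b$-bit codes, any $\sigma\ge C\varepsilon_N$ and any $\ell\ge0$. There is a learning rule $\widehat g$ using at most*

$$C\,b\,N^{3/2}$$

*runs such that every honest limit $q^+$ based on $N$ runs satisfies*

$$\mathbb P\big(F(q^+)\le\alpha+\ell\big)\ \le\ \Phi(\ell/\sigma-z_\delta)+\gamma+\mathbb P\big(R(\widehat g)\le N\sigma^2\big).\tag{6}$$

*Honesty is only needed over $\mathcal Y$-valued codes.*

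The constant does not depend on $d$, $\alpha$, $\mu$, $\mu_0$ or the prior.

Suppose that $CbN^{3/2}$ runs are not enough to bring the prediction error below $N\sigma^2$. Then (6) says that the overshoot of every honest limit is essentially at least that of a CLT limit, whose distribution is $\mathcal N(z_\delta\sigma,\sigma^2)$. Theorem 1 attains the same Gaussian expression with a metamodel of error $N\sigma^2$, up to the mass of one atom of $F$.

In particular, let $L$ be square-integrable and $b$ fixed. An overshoot $o_{\mathbb P}(N^{-1/2})$ is possible only if, with probability at least about $1-\delta$, the event $\{G\le q_\alpha\}$ can be learned to any fixed accuracy from $O(N^{3/2})$ runs.

The prior can be replaced by a worst case. Suppose that the left side of (6) is at least $\beta$ for each code in a finite class of $\mathcal Y$-valued codes. By the minimax theorem, a single randomized rule then achieves $R(\widehat g)\le N\sigma^2$ with probability at least $\beta-\Phi(\ell/\sigma-z_\delta)-2\gamma$, for each code in the class.

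The proof has three ingredients.

(i) We observe auxiliary runs in blocks of size $2N$, and find a block that barely changes the posterior predictive distribution. The idea comes from the pinning lemmas of [15, 16]. A weighted version shows that $O(b\sqrt N)$ blocks suffice.

(ii) We corrupt the code by replacing a few outputs below the threshold with draws from that predictive distribution above the threshold. An honest limit must react to this change.

(iii) We average the decision over subsamples, which stabilizes it (compare [18]). Together with (i), this shows that the decision reacts only through its covariance with a sum of independent variables, to which the CLT applies.

## 4 Proof of the efficiency bound

### 4.1 Two lemmas

**Lemma 1.** *Let $Z_0,\dots,Z_{2N}$ be iid, and let $\varphi$ be a symmetric $[0,1]$-valued function of $N$ arguments. Let $U$ be the average of $\varphi(Z_S)$ over the subsets $S\subset\{1,\dots,2N\}$ of size $N$. Let $T(z)$ be the average of $\varphi(z,Z_S)$ over those of size $N-1$. Then*

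$$\mathbb E\,(T(Z_0)-U)^2\le 1/N.$$

*Proof.* Use the orthogonal decomposition $\varphi(Z_S)=\sum_{B\subset S}\varphi_{|B|}(Z_B)$ of Hoeffding [11]. With $s_k^2:=\mathbb E\varphi_k^2$, we have $\sum_{k\ge1}\binom Nks_k^2=\operatorname{Var}\varphi\le1/4$.

A fixed set of size $k$ lies in a random subset of size $N$ with probability $\pi_k=\binom Nk/\binom{2N}k\le2^{-k}$. For a random subset of size $N-1$, the probability is $\pi_k'=(1-k/N)\pi_k$. Hence

$$T(Z_0)-U=\sum_{|B|<N}\pi'_{|B|}\,\varphi_{|B|+1}(Z_0,Z_B)-\sum_{|B|\le N}\frac{|B|}N\,\pi_{|B|}\,\varphi_{|B|}(Z_B).$$

By orthogonality, the second moment equals

$$\sum_{k=1}^N\binom Nks_k^2\Big(\frac kN\pi'_{k-1}+\frac{k^2}{N^2}\pi_k\Big)\le\frac1{4N}\max_{k\ge1}3k2^{-k}\le\frac1N.\qquad∎$$

For the second lemma, let $Y$ be a $\mathcal Y$-valued variable, $(\mathcal F_j)$ a filtration and $t$ a threshold. Put

$$P_j(y):=\mathbb P(Y=y\mid\mathcal F_j),\qquad u_j:=\mathbb P(Y\le t\mid\mathcal F_j),\qquad p_j:=1-u_j.$$

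Let $h_j^+$ and $h_j^-$ be the sums of $\big(\sqrt{P_{j+1}(y)}-\sqrt{P_j(y)}\big)^2$ over $y>t$ and over $y\le t$, respectively. Define

$$D_j:=u_{j+1}h_j^++p_{j+1}h_j^-.$$

Drop the index $j$ and write a prime for $j+1$. Then

$$\big(\sqrt{u'p}-\sqrt{up'}\big)^2\le\sum_{y>t}\Big(\sqrt{u'P(y)}-\sqrt{uP'(y)}\Big)^2\le2D.\tag{7}$$

The first inequality is the reverse triangle inequality. For the second, write each difference as $\sqrt{u'}(\sqrt P-\sqrt{P'})+\sqrt{P'}(\sqrt{u'}-\sqrt u)$ and use $(\sqrt{u'}-\sqrt u)^2\le h^-$.

**Lemma 2.** *For every $i$, we have $\ \mathbb E\big[\sum_{j\ge i}D_j\mid\mathcal F_i\big]\le10\,b\sqrt{u_ip_i}$.*

*Proof.* Let $H_i:=\sum_{j\ge i}h_j^+$. We have $(\sqrt{v'}-\sqrt v)^2\le v'\log(v'/v)-v'+v$. Apply this to the martingales $P_j(y)$. The conditional expectations telescope, and

$$\mathbb E[H_i\mid\mathcal F_i]\le\sum_{y>t}P_i(y)\log\frac1{P_i(y)}\le\min\Big(b,\ p_i\log\frac{2^b}{p_i}\Big)\le\min(b,\,2b\sqrt{p_i}).$$

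Since $h_j^+\le2$ is $\mathcal F_{j+1}$-measurable,

$$\mathbb E[H_i^2\mid\mathcal F_i]\le2\sum_{j\ge i}\mathbb E\big[h_j^+(h_j^++H_{j+1})\mid\mathcal F_i\big]\le2(2+b)b\le6b^2.$$

The same measurability and Cauchy–Schwarz give

$$\mathbb E\Big[\sum_{j\ge i}u_{j+1}h_j^+\,\Big|\,\mathcal F_i\Big]=\mathbb E[\mathbf 1_{Y\le t}H_i\mid\mathcal F_i]\le\min\big(2b\sqrt{p_i},\,b\sqrt{6u_i}\big)\le5b\sqrt{u_ip_i}.$$

The other half of $D_j$ is symmetric. ∎

### 4.2 A fixed threshold

A test is a $[0,1]$-valued function $\varphi$ of $N$ runs, read as the probability of certifying that $F(t)\ge\alpha$.

**Proposition.** *Let $\gamma\in(0,1/2)$, and let $A$ be large enough in terms of $\delta$ and $\gamma$. Let $t\in\mathcal Y$, $\ell\ge0$, $\sigma\ge A\varepsilon_N$ and $J:=\lceil Ab\sqrt N\rceil$. Consider a prior on $\mathcal Y$-valued codes under which $F(t)\le\alpha+\ell$ almost surely. There is a learning rule $\widehat g$ using $2NJ$ runs such that*

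$$\mathbb E\varphi\le\Phi(\ell/\sigma-z_\delta)+\gamma+\mathbb P\big(R_t(\widehat g)\le(1+\gamma)N\sigma^2\big)$$

*for every test $\varphi$ whose mean is at most $\delta$ under each $\mathcal Y$-valued code with $F(t)<\alpha$.*

*Proof.* We may symmetrize $\varphi$. We may also assume that $\ell/\sigma\le z_\delta+z_\gamma$, since otherwise the bound exceeds one. Below, $o(1)$ denotes a quantity that tends to zero as $A\to\infty$, uniformly in everything except $\delta$ and $\gamma$. Put $e:=N\sigma^2$ and $f:=\mathbf 1_{G\le t}$.

**Step 1: choice of a block.** Let $\mathcal F_j$ be generated by $j$ auxiliary blocks of $2N$ runs. Define $P_j,u_j,p_j,D_j$ at each input $x$ by taking $Y=G(x)$. These are jointly measurable, because the posterior is the prior conditioned on agreeing with the runs. Set

$$e_j:=\int L_c^2u_jp_j,\qquad a_j:=\frac{\sigma L_c}{\max(e_j,e)}.$$

For $k\ge1$, let $j_k$ be the first index with $e_j\le4^ke$. For a given $j$, the least $k\ge1$ with $e_j\le4^ke$ satisfies $j\ge j_k$ and $\max(e_j,e)\ge4^{k-1}e$. Therefore

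$$a_j\le\sum_{k\ge1}\frac{\sigma L_c}{4^{k-1}e}\,\mathbf 1_{j\ge j_k}.$$

Apply Lemma 2 on each event $\{j_k=i\}$. On that event, $\int L_c\sqrt{u_ip_i}\le\sqrt{e_i}\le2^k\sqrt e$. We obtain

$$N\sum_{j\ge0}\mathbb E\int a_jD_j\le\sum_{k\ge1}\frac{N\sigma}{4^{k-1}e}\,10b\,2^k\sqrt e=40\,b\sqrt N.$$

Hence some deterministic $j<J$ satisfies

$$N\,\mathbb E\int a_jD_j\le40/A.\tag{8}$$

The learning rule is $\widehat g:=u_j$. From now on we drop the index $j$, except in $e_j$ and $\mathcal F_j$, and write a prime for $j+1$.

Put $w:=L_c^2/\max(e_j,e)$ and $m:=\int wup=\min(e_j/e,1)$. Since $c\le N\sigma/A$,

$$a\le1/A,\qquad Na^2\le w\le Na/A\le N/A^2,\qquad L_ca=\sigma w.\tag{9}$$

**Step 2: concentration of the errors.** Let $\psi$ be an $\mathcal F_j$-measurable function with $|\psi|\le w$, and put $\Delta:=\int\psi(f-u)$. We claim that $\mathbb E|\Delta|=o(1)$.

The average of $\psi(f-u)$ over block $j+1$ estimates $\Delta$ with mean squared error at most $\mathbb E\int w^2up/(2N)\le1/A^2$. The conditional expectation $\mathbb E[\Delta\mid\mathcal F_{j+1}]=\int\psi(u'-u)$ does at least as well.

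Next, $u'-u=u'p-up'$. By (7), Cauchy–Schwarz, (8) and (9),

$$\mathbb E\int w|u'-u|\le\Big(2\,\mathbb E\int wD\Big)^{1/2}\Big(2\,\mathbb E\int w(u'p+up')\Big)^{1/2}\le\Big(\frac{80}{A^2}\Big)^{1/2}(4\,\mathbb Em)^{1/2}=o(1).$$

This proves the claim. Define

$$\Gamma:=\int wpf,\qquad\Lambda:=\int w(f-u)^2.$$

The choices $\psi=wp$ and $\psi=w(1-2u)$ give

$$\mathbb E|\Gamma-m|+\mathbb E|\Lambda-m|=o(1).\tag{10}$$

On $\{e_j\le e\}$ we have $R_t(\widehat g)=e\Lambda$. Consequently,

$$\mathbb P(e_j\le e)\le\mathbb P\big(R_t(\widehat g)\le(1+\gamma)e\big)+o(1).\tag{11}$$

**Step 3: corruption of the code.** Fix $\epsilon\in(0,\gamma/4)$, depending only on $\delta$ and $\gamma$, such that

$$\Phi^{-1}(\delta+\epsilon)+2\epsilon\le-z_\delta+\gamma/2.$$

Let $\kappa:=\ell/\sigma+\epsilon$ and $\eta:=\kappa a$. The number $\kappa$ is bounded, so $\eta\le\kappa/A\le1/2$ for large $A$.

For $s\in[0,1]$, corrupt a run $(x,G(x))$ as follows. If $G(x)\le t$, replace the output by $y$ with probability $s\eta(x)P(y\mid x)$, for each $y>t$. In all other cases keep it. Let $Q_s$ be the distribution of a corrupted run given $(G,\mathcal F_j)$. It is affine in $s$. Put

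$$\widetilde\varphi:=\varphi\,\mathbf 1_{e_j>e},\qquad\beta(s):=\mathbb E\int\widetilde\varphi\,dQ_s^{\otimes N}.$$

Then $\beta$ is a polynomial, and

$$\mathbb E\varphi\le\beta(0)+\mathbb P(e_j\le e).\tag{12}$$

At $s=1$, the probability under $\mu$ of an output at most $t$ is

$$F(t)-\int L\eta pf\le\alpha+\ell-\kappa\sigma\Gamma.\tag{13}$$

This is less than $\alpha$ when $\Gamma>1-\epsilon/\kappa$.

In that case $\int\varphi\,dQ_1^{\otimes N}\le\delta$, although the corrupted code is not deterministic. To see this, partition $\mathbb R^d$ into finitely many cells of mass at most $\theta$ under both $\mu_0$ and $\mu$. Drive the corruption by one independent uniform variable per cell. Each realization is a deterministic $\mathcal Y$-valued code. Its value of $F(t)$ has the left side of (13) as its mean, and has variance at most $\theta$. The averaged distribution of its $N$ runs is within $N^2\theta$ of $Q_1^{\otimes N}$ in total variation. Letting $\theta\to0$ gives the assertion.

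Since $m=1$ on $\{e_j>e\}$, it follows from (10) that

$$\beta(1)\le\delta+o(1).\tag{14}$$

**Step 4: a differential inequality.** Let $I:=\Phi'\circ\Phi^{-1}$, which is concave on $[0,1]$. We show that

$$|\beta'(s)|\le\kappa\,I(\beta(s))+o(1)/\sqrt s,\qquad0<s\le1.\tag{15}$$

Fix $s$. Obtain $Z_1,\dots,Z_{2N}$ by corrupting block $j+1$ with independent randomness, and let $Z_0$ be a further corrupted run. Given $(G,\mathcal F_j)$, these are iid with distribution $Q_s$. Define $T$ and $U$ from $\widetilde\varphi$ as in Lemma 1. Because $Q_1-Q_0$ has total mass zero,

$$\beta'(s)=N\,\mathbb E\int(T-U)\,d(Q_1-Q_0).$$

Introduce the approximate score $S(x,y):=\eta(x)(u(x)-\mathbf 1_{y\le t})$, and split

$$Q_1-Q_0=S\,Q_s+(Q_1-Q_0-S\,Q_s).$$

*The first term.* By symmetry, its contribution to $\beta'(s)$ is

$$N\,\mathbb E\big[S(Z_0)(T(Z_0)-U)\big]=\mathbb E\operatorname{Cov}\Big(\widetilde\varphi(Z_1,\dots,Z_N),\ \sum_{i=1}^NS(Z_i)\ \Big|\ G,\mathcal F_j\Big).$$

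By (9), the conditional variance of the sum is at most

$$N\int\eta^2(f-u)^2+N\int\eta^3pf\le\kappa^2(\Lambda+\kappa\Gamma/A).$$

Its conditional standard deviation is thus at most $\kappa(1+|\Lambda-m|+\kappa\Gamma/A)$. The centered summands are bounded by $2\kappa/A$, so (4) applies.

A $[0,1]$-valued variable of mean $v$ has covariance at most $I(v)$, in absolute value, with a standard normal variable. Indeed, the extreme case is the indicator of a half-line. By (10) and Jensen's inequality, the first term therefore contributes at most $\kappa I(\beta(s))+o(1)$ in absolute value.

*The second term.* The function $T-U$ depends only on $\mathcal F_{j+1}$ and the independent randomness. Given these, $G(x)$ has distribution $P'(\cdot\mid x)$. The conditional mean of $Q_s$ is therefore $\mu_0(dx)P'_s(y\mid x)$, where

$$P'_s(y)=\begin{cases}(1-s\eta p)P'(y),&y\le t,\\ P'(y)+s\eta u'P(y),&y>t.\end{cases}$$

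Likewise, the conditional mean of $Q_1-Q_0-SQ_s$ is $\mu_0(dx)\,r(y\mid x)$, where

$$r(y)=\begin{cases}-s\eta^2p^2P'(y),&y\le t,\\ \eta\big(u'P(y)-uP'(y)\big)-s\eta^2uu'P(y),&y>t.\end{cases}$$

Note that $r$ vanishes wherever $\eta$ or $P_s'$ does. Lemma 1, applied given $(G,\mathcal F_j)$, yields

$$\mathbb E\int\sum_y(T-U)^2P'_s=\mathbb E(T(Z_0)-U)^2\le1/N.$$

By Cauchy–Schwarz, the second term contributes at most

$$\Big(N\,\mathbb E\int\sum_y\frac{r(y)^2}{P'_s(y)}\Big)^{1/2}.\tag{16}$$

Since $\eta\le1/2$, the sum over $y\le t$ is at most $\eta^3pu'$. For $y>t$, Cauchy–Schwarz gives

$$\big(\sqrt{u'P}+\sqrt{uP'}\big)^2\le\Big(1+\frac1{s\eta}\Big)P'_s.$$

The two parts of $r(y)$ thus satisfy

$$\frac{\eta^2(u'P-uP')^2}{P'_s}\le\frac{2\eta}s\big(\sqrt{u'P}-\sqrt{uP'}\big)^2,\qquad\frac{(s\eta^2uu'P)^2}{P'_s}\le\eta^3u'P.$$

With (7), we get

$$\sum_y\frac{r(y)^2}{P'_s(y)}\le3\eta^3pu'+\frac{8\eta D}s.$$

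Now use $\mathbb E[u'\mid\mathcal F_j]=u$, (8) and (9). The quantity (16) is at most $\big(3\kappa^3/A+320\kappa/(As)\big)^{1/2}$, which proves (15).

**Step 5: integration.** Let $\bar\beta$ be $\beta$ clipped to $[\delta+\epsilon,1-\epsilon]$. On this interval $I$ is bounded away from zero. By (15), the Lipschitz function $\Phi^{-1}\circ\bar\beta$ has derivative at most $\kappa+o(1)/\sqrt s$ in absolute value, almost everywhere.

For large $A$, (14) gives $\bar\beta(1)=\delta+\epsilon$, and so

$$\Phi^{-1}(\bar\beta(0))\le\Phi^{-1}(\delta+\epsilon)+\kappa+\epsilon\le\ell/\sigma-z_\delta+\gamma/2.$$

Hence $\beta(0)\le\bar\beta(0)+\epsilon\le\Phi(\ell/\sigma-z_\delta)+\gamma/2$. Combining this with (11) and (12) completes the proof. ∎

### 4.3 Proof of Theorem 2

Again we may assume that $\ell/\sigma\le z_\delta+z_\gamma$. If $\alpha+\ell\ge1$, the metamodel $g=1$ has $R(g)\le c\ell\le N\sigma^2$ for large $C$, and (6) is trivial. So let $\alpha+\ell<1$.

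Let $\gamma'\in(0,1/4)$ be small in terms of $\delta$ and $\gamma$. Put $\sigma':=\sigma/\sqrt{1+4\gamma'}$ and $e':=N\sigma'^2$. Take $A$ large and $C\ge8A$, so that $\sigma'\ge A\varepsilon_N$.

**Reduction to fixed thresholds.** If a code has $F(q_\alpha)>\alpha+\ell$, the event $\{F(q^+)\le\alpha+\ell\}$ implies $q^+<q_\alpha$. Its probability is then at most $\delta\le\Phi(\ell/\sigma-z_\delta)$.

For every other code, define

$$t(G):=\max\{t\in\mathcal Y:F(t)\le\alpha+\ell\},$$

so that $F(t(G))\in[\alpha,\alpha+\ell]$. Let $\varphi_t$ be the test that certifies when $q^+$ is smaller than the successor of $t$ in $\mathcal Y$. By honesty, its mean is at most $\delta$ whenever $F(t)<\alpha$. Moreover, $\varphi_{t(G)}$ certifies whenever $F(q^+)\le\alpha+\ell$.

For each $t$ with $\mathbb P(t(G)=t)>0$, apply the Proposition to the prior conditioned on $t(G)=t$, with parameters $\gamma'$ and $\sigma'$. Compute all the resulting rules $\widehat g_t$ from the same $2NJ$ runs, with an arbitrary value on data that are impossible under the conditioned prior. Let $E$ be the event that $t(G)$ is defined and $R_{t(G)}(\widehat g_{t(G)})\le(1+\gamma')e'$. Averaging over $t$ gives

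$$\mathbb P(F(q^+)\le\alpha+\ell)\le\Phi(\ell/\sigma'-z_\delta)+\gamma'+\mathbb P(E).\tag{17}$$

**Selection of a candidate.** Take $2NJ$ further runs. For each $t$, compute $\widehat F(t)$ and $\widehat R_t$ as in (3), with metamodel $\widehat g_t$ and with averages over these runs. Write $R_t:=R_t(\widehat g_t)$ and consider three statements:

- if $R_t\le(1+\gamma')e'$, then $\widehat R_t\le(1+2\gamma')e'$;
- if $R_t>(1+3\gamma')e'$, then $\widehat R_t>(1+2\gamma')e'$;
- if $R_t\le(1+3\gamma')e'$, then $|\widehat F(t)-F(t)|\le\sigma'$.

We have $c\le N\sigma'$, $c^2\le Ne'$ and $\varepsilon_N\le\sigma'/2$. By Bernstein's inequality, each statement fails with probability at most $2\exp(-c_0J)$, where $c_0>0$ depends only on $\gamma'$. There are at most $2^b$ candidates and $J\ge Ab$. For large $A$, all the statements therefore hold together with probability at least $1-\gamma'$.

Let $\widehat g$ be the first $\widehat g_t$ such that

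$$\widehat R_t\le(1+2\gamma')e'\quad\text{and}\quad|\widehat F(t)-\alpha|\le\ell+\sigma',$$

and let $\widehat g=0$ if there is none. Suppose that $E$ and all the statements hold. Then $t(G)$ qualifies. The selected $t$ satisfies $R_t\le(1+3\gamma')e'$ and $|F(t)-F(q_\alpha)|\le2\ell+2\sigma'$. By (2) and $c\le N\sigma'/A$, for large $A$,

$$R(\widehat g)\le(1+3\gamma')e'+c(2\ell+2\sigma')\le(1+4\gamma')e'=N\sigma^2.$$

Thus $\mathbb P(E)\le\mathbb P(R(\widehat g)\le N\sigma^2)+\gamma'$. Since $\ell/\sigma$ is bounded, (17) implies (6) for small $\gamma'$. The rule does not depend on $q^+$, and it uses $4NJ\le8AbN^{3/2}$ runs. ∎

## 5 Optimality of the sample size

**Theorem 3.** *Let $\mu=\mu_0$ be uniform on $[0,1]$. There is $\kappa=\kappa(\delta)>0$ with the following property. Let $b\ge1$, let $N$ be even, let $1/(\kappa N)\le\ell\le1/64$ and let $\alpha=1/2-\ell$. There exist a prior on $b$-bit codes and an honest limit based on $N$ runs such that*

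$$\mathbb P(F(q^+)\le\alpha+\ell)\ge1-\delta,$$

*whereas every learning rule using at most $\kappa\,bN^2\ell$ runs satisfies*

$$\mathbb P\big(R(\widehat g)<1/64\big)\le \exp(-N/16).$$

Take $N\sigma^2=1/65$ and $\ell=\theta/\sqrt N$, with $\theta$ and $\gamma$ small constants. For large $N$, inequality (6) then fails for every rule using at most $\kappa\theta\,bN^{3/2}$ runs. So both the exponent $3/2$ and the factor $b$ are necessary. Letting $b\to\infty$ shows that no number of runs depending only on $N$ works for unrestricted real outputs.

The proof combines the paired cells of Section 1 with two ideas from cryptography: secret sharing by random linear codes [7], and consistency checks between rows and columns [3].

*Proof.* Here $c=1$ and $L_c=1$.

**Hiding a bit.** Let $n$ be the largest even integer with $2n+1\le b$, or $n=1$ if $b<5$. In both cases $n\ge b/4$. There are sets $\mathcal C_0,\mathcal C_1\subset\mathbb F_2^n$ such that:

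(a) a word of $\mathcal C_0$ and a word of $\mathcal C_1$ differ in more than $n/10$ coordinates;

(b) for a uniform word of either set, any collection of at most $n/10$ coordinates is uniform.

For $n=1$, take $\{0\}$ and $\{1\}$. For even $n$, fewer than $2^{n/2}$ words have weight at most $n/10$, because the binary entropy of $1/10$ is less than $1/2$. A union bound over a random $(n/2)\times n$ matrix then gives a matrix $H$ whose nontrivial row combinations all have weight greater than $n/10$. In particular $H$ has full rank. Choose a vector $v$ that is not the image under $H$ of a word of weight at most $n/10$. The sets $\mathcal C_0=\ker H$ and $\mathcal C_1=H^{-1}(v)$ satisfy (a) and (b).

**The prior.** Let $K:=\lfloor\kappa_1N^2\ell\rfloor$, where $\kappa_1=320\kappa$ is small. Then $K\ge N$. Divide $[0,1]$ into $K$ equal groups, and each group into $2n$ equal cells indexed by $(i,a)\in\{1,\dots,n\}\times\mathbb F_2$.

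Independently in each group, draw fair bits $\omega_1,\dots,\omega_n$. Then draw an $n\times n$ matrix with independent rows, row $i$ being uniform in $\mathcal C_{\omega_i}$. On cell $(i,a)$, the code outputs the triple

$$(\text{label }\omega_i+a,\ \ \text{row }i,\ \ \text{column }i).$$

Triples are encoded as distinct real numbers, positive exactly when the label is $1$. For $n=1$, the cell and the label determine the triple, so only the label is output. All these codes have $b$-bit outputs and satisfy $F(0)=1/2=\alpha+\ell$.

**The limit.** Split the runs into two halves. In each group visited by both halves, take the first run of each half, in cells $(i,a)$ and $(i',a')$ respectively. Check that:

- both outputs encode triples;
- the row of the first output lies in $\mathcal C_{y+a}$, where $y$ is its label;
- entry $i'$ of that row equals entry $i$ of the column of the second output.

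Let $\nu$ be the number of groups checked, and $\nu_0:=10\log(1/\delta)/\ell$. Return $q^+=0$ if $\nu\ge\nu_0$ and all checks pass. Otherwise return $+\infty$.

Codes drawn from the prior pass every check. Each half visits a given group with probability at least $N/(4K)$, so $\mathbb E\nu\ge N^2/(16K)\ge1/(16\kappa_1\ell)$. The indicators summed in $\nu$ have nonpositive covariances, so $\operatorname{Var}\nu\le\mathbb E\nu$. For small $\kappa_1$, Chebyshev's inequality gives $\mathbb P(\nu\ge\nu_0)\ge1-\delta$.

**Honesty.** Let $G$ be any real-valued code with $q_\alpha>0$. Its label $\mathbf 1_{G>0}$ has mean greater than $1/2+\ell$. Let $v_k$ be the mean label in group $k$, and let $\pi_k$ be the probability that a check there fails.

Choose $i$ uniformly. Take independent uniform points in the cells $(i,0)$ and $(i,1)$ of group $k$. They both have label $1$ with probability at least $2v_k-1$. Check each against the same independent uniform point of the group. When both labels are $1$, either one output is malformed, or the two rows lie in different sets $\mathcal C_0,\mathcal C_1$. By (a), at least one of the two checks then fails with conditional probability at least $1/10$. Hence

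$$2\pi_k\ge(2v_k-1)/10,$$

and the average $\bar\pi$ of the $\pi_k$ is at least $\ell/10$.

Given $\nu$, the checked groups form a uniform subset of that size. Given this subset, the checks are independent. By Maclaurin's inequality, they all pass with probability at most $(1-\bar\pi)^\nu$. This is at most $\delta$ when $\nu\ge\nu_0$, so $q^+$ is honest.

**Learning.** Suppose that a rule uses at most $\kappa bN^2\ell\le Kn/40$ runs. At least $3K/4$ groups receive at most $n/10$ runs each. In such a group, at most $n/10$ rows and $n/10$ columns are revealed. By (b), the bits $\omega_i$ of the other rows remain independent and fair given the data. There are at least $Kn/2$ such bits in total.

Changing one of these bits reverses the labels on two cells of total mass $1/(Kn)$. Since $g^2+(1-g)^2\ge1/2$, one of its two values causes a squared error of at least $1/(4Kn)$ on these cells. By Hoeffding's inequality, this happens for at least $Kn/8$ bits, except with probability at most $\exp(-Kn/16)\le\exp(-N/16)$. In that case $R_0(\widehat g)\ge1/32$, and (2) gives $R(\widehat g)\ge1/32-\ell\ge1/64$. ∎

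## 6 Limitations

Theorems 1 and 2 identify the best overshoot, with its constant, when the achievable prediction error is about the same with $o(N)$ runs as with $O(bN^{3/2})$ runs, and is large compared with $N\varepsilon_N^2$. When the error decreases substantially between these sample sizes, they only bracket the best overshoot. Theorem 3 shows that this gap cannot be removed for general priors, although it may close for particular ones.

The independence of the runs is essential. In the example of Section 5, a design that draws two points from the same random group needs only $O(1/\ell)$ runs, however large $K$ is. Theorem 2 therefore concerns the reuse of an iid sample, and does not cover antithetic or sequential designs. For a real-valued code, it applies to the rounded code and to procedures that see only rounded outputs.

The learning rule of Theorem 2 is built from posterior means and need not be computable in practice. The constants have not been optimized, and those of Theorem 1 are too large for small samples. Finally, we treat one level $\alpha$ and one target $\mu$. The lower bound applies to each member of a simultaneous family of limits, but it does not measure the additional cost of simultaneity.
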